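# Varying Coefficient Tensor Regression with Estimated CP Loadings: A Threshold at Rank Five and a Worst-Case Local Rate of $n^{-\exp(-\Theta(\sqrt R))}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying coefficient tensor regression replaces each block of an image by the scores of a rank-$R$ CP decomposition and gives each score a smooth coefficient function. Its theory treats the scores as observed. We ask how far that theory extends when the images carry Gaussian pixel noise and the decomposition is assumed only to be unique. The tensor order, the block side $p\ge4$, the rank and the noise level are fixed as the sample size $n$ grows.

For $R\le(p-1)^2$ and twice differentiable coefficients, the local minimax rate of pointwise estimation is $n^{-2/5}+n^{-1/(2\mu)}$. Here $\mu$ is the order of contact between the span of the loadings and the rank-one tensors. Uniqueness forces $\mu=1$ when $R\le4$. At $R=5$ there are loadings near which no estimator beats $n^{-1/4}$. Over ranks up to $R\ge5$, the worst $\mu$ is $\exp\{\Theta(\min(p,\sqrt R))\}$. The scale $n^{-1/(2\mu)}$ also limits the separation of zero from varying coefficients. The slow rates are worst-case results and occur near special loadings.

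**Keywords:** CP decomposition, Identifiability, Łojasiewicz exponent, Minimax rate, Varying-coefficient model

**Mathematics Subject Classification (2020):** 62G08, 62C20, 15A69

## 1 Introduction

Regression on images needs dimension reduction, and low tensor rank is a common way to obtain it. The rank constraint may be placed on the coefficient (Zhou et al., 2013) or on the covariate (Miranda et al., 2018). The paper *Varying Coefficient Tensor Regression*, cited below as VCTR, takes the second route. It cuts the images into blocks, computes CP loadings $\mathcal U_1,\dots,\mathcal U_R$ in each block, and estimates the functions $a_r(t)=\langle\mathcal U_r,\mathcal A(t)\rangle$. Its theorems give the rate $n^{-2/5}$, up to logarithms, and identify the zero and constant functions.

The CP representation in VCTR is approximate, but its proofs take the scores as given. A natural improvement is to allow noisy images, so that the loadings must be estimated. The decomposition must then be unique, since otherwise the $a_r$ are not defined. We determine what uniqueness alone can deliver.

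Earlier guarantees for estimated loadings assume more. Bhaskara et al. (2014) use a robust form of Kruskal's condition, and Chang et al. (2023) and Han et al. (2024) use conditions on the factor matrices. Breiding and Vannieuwenhoven (2018) characterize the decompositions with infinite condition number, and Ballico et al. (2023) classify the related degenerate triples of rank-one tensors. These results say when first-order stability fails, but not what rate replaces it. In finite mixtures, singular models have rate exponents of order one over the number of components (Heinrich and Kahn, 2018).

We show that the local minimax rate is governed by a contact order $\mu$, and we find its possible size.

* For $R\le4$, every unique decomposition has $\mu=1$, and the rate $n^{-2/5}$ survives the noise. This covers all ranks tried in the glaucoma study of VCTR. The statement fails at $R=5$.
* For a fixed tensor order and blocks of side at least $\max(4,\sqrt R)$, the worst $\mu$ over ranks up to $R\ge5$ is $\exp\{\Theta(\sqrt R)\}$. We do not determine the constant in the exponent.

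The closest general bounds are the effective Łojasiewicz inequalities of Gwoździewicz (1999) and Kollár (1999). In terms of the rank alone they give $\mu\le\exp\{O(R)\}$. For finite complex intersections of quadrics, a square root in the exponent is predicted by the conjectures of Eisenbud et al. (1993). We do not use those conjectures, and they do not cover a real isolated point lying on a complex curve. When the complex intersection is finite, the result for $R\le4$ can also be deduced from Eisenbud et al. (2005) and Rubei (2007). Our proofs need only real uniqueness.

Section 2 describes the model and the estimator. Section 3 states the theorems, and Section 4 gives the examples. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notations and preliminaries

Fix $D\ge2$ and $p\ge4$. We consider order-$D$ tensors in $\mathbb R^{p\times\cdots\times p}$, write $\circ$ for the outer product, and use Frobenius norms. Let $\mathbb S$ be the set of rank-one tensors of norm one.

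A **loading family** is a linearly independent tuple $\mathbf U=(\mathcal U_1,\dots,\mathcal U_R)\in\mathbb S^R$. Write $L$ for its span and $P_L$ for the orthogonal projector onto $L$. The family is **identifiable** if
$$L\cap\mathbb S=\{\pm\mathcal U_1,\dots,\pm\mathcal U_R\}.$$
When the score matrix has full column rank, this is equivalent to uniqueness of the real CP decomposition of the noiseless sample tensor (Jiang and Sidiropoulos, 2004).

If $R\le(p-1)^2$, identifiable families are dense in $\mathbb S^R$. Indeed, the span of $R$ general points of an irreducible nondegenerate projective variety of codimension at least $R$ meets it in no other point (Chiantini and Ciliberto, 2002). The rank-one tensors have codimension $p^D-1-D(p-1)\ge(p-1)^2$, and a nonzero polynomial in their factors cannot vanish on a real open set.

For an identifiable family, let $\rho(\mathcal V)=\min_{r,\pm}\|\mathcal V\pm\mathcal U_r\|$ and
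$$g(\delta)=\min\{\operatorname{dist}(\mathcal V,L):\mathcal V\in\mathbb S,\ \rho(\mathcal V)=\delta\}.$$
This function is semialgebraic, and $0<g(\delta)\le\delta$ for small $\delta>0$. Hence $g(\delta)\asymp\delta^\mu$ for a rational $\mu\ge1$, which we call the **contact order**. By compactness,
$$\operatorname{dist}(\mathcal V,L)\ge c\,\rho(\mathcal V)^\mu\quad\text{for all }\mathcal V\in\mathbb S. \tag{1}$$
After relabelling, the curve selection lemma (Bochnak et al., 1998) gives an analytic arc $\mathcal U(s)\in\mathbb S$ and an integer $e\ge1$ such that
$$\|\mathcal U(s)-\mathcal U_1\|\asymp s^e,\qquad \operatorname{dist}(\mathcal U(s),L)\asymp s^{\mu e}\qquad(s\downarrow0). \tag{2}$$
Let $\mathcal T$ be the limit of $(\mathcal U(s)-\mathcal U_1)/\|\mathcal U(s)-\mathcal U_1\|$. It is tangent to $\mathbb S$ at $\mathcal U_1$, so $\mathcal T\perp\mathcal U_1$. If $\mu>1$, then $\mathcal T\in L$.

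### 2.2 Varying-coefficient model with noisy tensors

We treat one block and omit one-way covariates. The observations $(y_i,\mathcal X_i,t_i)$, $i\le n$, are independent copies from
$$\mathcal X_i=\sum_{r=1}^Rx_{ir}\,\mathcal U_r+\tau\mathcal E_i,\qquad y_i=\langle\mathcal X_i,\mathcal A(t_i)\rangle+\epsilon_i. \tag{3}$$
The targets are $a_r(t)=\langle\mathcal U_r,\mathcal A(t)\rangle$, as in VCTR, except that the CP weights are absorbed into the scores. At a fixed $t_0\in(0,1)$ we use the loss
$$\operatorname{err}(\hat a,a)=\min_{\pi}\max_r\min_\pm|\hat a_{\pi(r)}(t_0)\pm a_r(t_0)|,$$
where $\pi$ runs over permutations.

### 2.3 Estimating loadings and functions

Fix $\lambda\ge2$. Let $\hat{\mathbf U}$ minimize $\sum_i\|\mathcal X_i-P_L\mathcal X_i\|^2$ over loading families whose Gram matrix $(\langle\mathcal U_r,\mathcal U_{r'}\rangle)$ is at least $\lambda^{-1}\mathbf I$. This is least squares CP decomposition with a constraint that guarantees a minimizer.

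We compute the least squares scores of each $\mathcal X_i$ on $\hat{\mathbf U}$. The estimate $\hat a(t_0)$ is the local linear fit of $y_i$ on these scores, with kernel $K$ and bandwidth $h=n^{-1/5}$. Apart from the constraint, this is the kernel procedure of VCTR.

## 3 Asymptotic theory

The quantities $D,p,R,\lambda,\sigma,\tau$ are fixed, with $\sigma,\tau>0$. We impose the following conditions.

**(C1)** The variables $t_i$, $\mathbf x_i=(x_{ir})_r$, $\mathcal E_i$ and $\epsilon_i$ are independent. The index is uniform on $[0,1]$, $\epsilon_i\sim N(0,\sigma^2)$, and $\mathcal E_i$ has independent $N(0,1)$ entries.

**(C2)** The kernel is a bounded symmetric density supported on $[-1,1]$.

**(C3)** The function $\mathcal A$ and its first two derivatives are continuous, with norms at most $\lambda$.

**(C4)** The scores are centered, $|x_{ir}|\le\lambda$, and $\operatorname{Cov}(\mathbf x_i)\succeq\lambda^{-1}\mathbf I$. Their law is otherwise unknown.

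**(C5)** The family $\mathbf U$ is identifiable, with Gram matrix at least $\lambda^{-1}\mathbf I$.

Let $\mathbf U^0$ be an identifiable family with Gram matrix at least $2\lambda^{-1}\mathbf I$. Every identifiable family qualifies for large enough $\lambda$. Denote its span by $L^0$ and its contact order by $\mu$. Let $\Theta_n$ be the set of models (3) that satisfy (C1), (C3)–(C5) and
$$\|P_L-P_{L^0}\|\le n^{-1/2}.$$
In particular, every model in $\Theta_n$ has a unique CP decomposition.

### 3.1 Asymptotic properties for regression estimates

**Theorem 1** *Suppose that (C2) holds, and put $r_n=n^{-2/5}+n^{-1/(2\mu)}$.*

*(i) The estimator of Section 2.3 satisfies $\operatorname{err}(\hat a,a)=O_p(r_n)$ uniformly over $\Theta_n$.*

*(ii) If $R\le(p-1)^2$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde a}\ \sup_{\Theta_n}\ \mathrm P\{\operatorname{err}(\tilde a,a)\ge cr_n\}\ge1/4,$$
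*where the infimum is over all estimators.*

The estimator in (i) uses neither $\mathbf U^0$ nor $\mu$. It remains to find how large $\mu$ can be.

**Theorem 2** *Every identifiable family with $R\le4$ has $\mu=1$. There is an identifiable family with $R=5$ and $\mu\ge2$.*

**Theorem 3** *(i) Every identifiable family satisfies*
$$\mu\le\exp\{C_D\min(p,\sqrt R)\},$$
*where $C_D$ depends only on $D$.*

*(ii) For every $k\ge1$ and $p\ge70(k+1)$, there is an identifiable family with $R=12k(k+1)+1$ and $\mu\ge2^k$.*

**Corollary 1** *Let $p\ge4$ and $R\ge5$. Let $\alpha^*$ be the infimum of the exponents $\alpha$ of the local minimax rates $n^{-\alpha}$, over identifiable families of rank at most $\min\{R,(p-1)^2\}$. Then*
$$c\min(p,\sqrt R)\le\log(1/\alpha^*)\le C_D'\min(p,\sqrt R),$$
*where $c>0$ is absolute and $C_D'$ depends only on $D$.*

### 3.2 Variable selection and structure identification

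Following VCTR, write $(a)_v=a-\int_0^1a$ for the varying part of a function.

**Theorem 4** *Let $R\le(p-1)^2$ and $0<\delta_n=o(n^{-1/(2\mu)})$. There are a fixed model $\theta_0$ and models $\theta_n$, all in $\Theta_n$ for large $n$, such that:*

*(i) under $\theta_0$, one coefficient function is identically zero and the others are nonconstant;*

*(ii) under $\theta_n$, we have $\|(a_r)_v\|_2\ge c\delta_n$ for every $r$, with a fixed $c>0$;*

*(iii) the total variation distance between the two laws of the sample tends to zero.*

For the rank-five family we may take $\delta_n=n^{-1/3}$. Every nonzero effect is then much larger than $n^{-2/5}$, yet no procedure counts the zero coefficients consistently under both $\theta_0$ and $\theta_n$.

## 4 Examples

Both examples consist of matrices. Normalizing them, padding with zeros and appending fixed factors in further modes preserves identifiability and cannot reduce $\mu$.

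**Case I: rank five.** The existence of a sixth rank-one matrix in the span of five general $3\times3$ ones underlies the partial uniqueness studied by ten Berge (2004). We make the sixth coincide with one of the five. Let $\mathbf E_{ij}$ be the matrix units and take
$$\mathbf E_{11},\quad\mathbf E_{22},\quad\mathbf E_{33},\quad\mathbf 1\mathbf 1^\top,\quad\mathbf a\mathbf b^\top,\qquad \mathbf a=(2,1,-1)^\top,\ \ \mathbf b=(-2,1,-1)^\top .$$

Suppose that a rank-one matrix $\mathbf M$ equals $\alpha\mathbf 1\mathbf 1^\top+\beta\mathbf a\mathbf b^\top$ off the diagonal. Then
$$0=M_{12}M_{23}M_{31}-M_{21}M_{32}M_{13}=8\alpha\beta(\alpha-\beta).$$
If $\alpha=\beta\ne0$, then $M_{21}M_{13}\ne0=M_{23}M_{11}$, which is impossible. If exactly one of $\alpha,\beta$ vanishes, the off-diagonal entries are all nonzero and determine the diagonal. If both vanish, $\mathbf M$ is a multiple of some $\mathbf E_{ii}$. So the family is identifiable. Moreover,
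$$(1,-s,3s)^\top(1,3s,-s)=\mathbf E_{11}+s\,(\mathbf 1\mathbf 1^\top+\mathbf a\mathbf b^\top+3\mathbf E_{11}-2\mathbf E_{22}-2\mathbf E_{33})+O(s^2),$$
which gives $\mu\ge2$.

**Case II: high contact.** We start from the classical repeated-squaring example. Let $L_*$ be the space of symmetric matrices, indexed by $0,\dots,k$, with
$$M_{jj}=M_{0,j+1}\quad(1\le j<k),\qquad M_{kk}=0.$$
If $\pm\mathbf v\mathbf v^\top\in L_*$, then $v_k=0$ and successively $v_{k-1}=\dots=v_1=0$. Thus the only rank-one matrices in $L_*$ are multiples of $\mathbf E_{00}$. On the other hand,
$$\mathbf v(s)\mathbf v(s)^\top-s^{2^k}\mathbf E_{kk}\in L_*\quad\text{for }\mathbf v(s)=(1,s,s^2,s^4,\dots,s^{2^{k-1}})^\top. \tag{4}$$
The space $L_*$ is not spanned by rank-one matrices. Section 5.4 enlarges it to the span of an identifiable family with $O(k^2)$ members.

**Remark 1** These loadings are special. If the factor matrices have orthonormal columns, as in the simulations of VCTR, then the tangent spaces of $\mathbb S$ at the loadings are orthogonal to $L$, and $\mu=1$.

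Partitioning can destroy this property. Scale either factor matrix $\mathbf F$ of a matrix example to operator norm below one, and append the rows of $(\mathbf I-\mathbf F^\top\mathbf F)^{1/2}$. Doing so in both modes gives a larger image with orthonormal factors, and the example is one of its blocks.

## 5 Appendix: Proof of asymptotic theory

### 5.1 Asymptotics of the regression estimates

**Proof of Theorem 1(i):** All stochastic orders below are uniform over $\Theta_n$. Write $P=P_L$, let $\hat L$ be the span of $\hat{\mathbf U}$, and let $\hat P=P_{\hat L}$.

*Step 1: the loadings.* The covariance of $\mathcal X_i$ is $\Sigma=\Sigma_0+\tau^2\mathbf I$, where $\Sigma_0=P\Sigma_0P\succeq\lambda^{-2}P$. Let $\hat\Sigma$ be the sample second moment. The definition of $\hat P$ gives $\operatorname{tr}\hat\Sigma(P-\hat P)\le0$. Therefore
$$\frac{\|\hat P-P\|^2}{2\lambda^2}\le\operatorname{tr}\Sigma_0(\mathbf I-\hat P)=\operatorname{tr}\Sigma(P-\hat P)\le\|\hat\Sigma-\Sigma\|\,\|\hat P-P\|,$$
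and $\|\hat P-P\|=O_p(n^{-1/2})$.

Each $\hat{\mathcal U}_r$ and each $\mathcal U_r$ is thus within $O_p(n^{-1/2})$ of $L^0$. By (1), it is within $O_p(n^{-1/(2\mu)})$ of some $\pm\mathcal U^0_{r'}$. The Gram bound keeps two members of one family at distance at least $\sqrt{2/\lambda}$, whatever their signs. Both matchings are therefore bijections with probability tending to one. Up to order and signs,
$$\max_r\|\hat{\mathcal U}_r-\mathcal U_r\|=O_p(n^{-1/(2\mu)}).$$

*Step 2: the functions.* Put $K_i=h^{-1}K((t_i-t_0)/h)$ and $\boldsymbol\zeta_i=(1,(t_i-t_0)/h)^\top\otimes\operatorname{vec}\mathcal X_i$. Define
$$\hat{\mathbf G}=n^{-1}\sum_iK_i\boldsymbol\zeta_i\boldsymbol\zeta_i^\top,\qquad\hat{\mathbf g}=n^{-1}\sum_iK_i\boldsymbol\zeta_iy_i.$$
For a subspace $L'$, let $\Pi=\mathbf I_2\otimes P_{L'}$. The local linear fit with coefficients restricted to $L'$ is
$$(\Pi\hat{\mathbf G}\Pi+\mathbf I-\Pi)^{-1}\Pi\hat{\mathbf g}. \tag{5}$$
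Call its first half $\hat{\mathcal A}(L')$. Regression on the estimated scores is a reparametrization of this fit at $L'=\hat L$, and $\hat a_r(t_0)=\langle\hat{\mathcal U}_r,\hat{\mathcal A}(\hat L)\rangle$.

We have $\hat{\mathbf g}=O_p(1)$ and $\hat{\mathbf G}=\operatorname{diag}(1,\int u^2K(u)du)\otimes\Sigma+o_p(1)$, where $\Sigma\succeq\tau^2\mathbf I$. So (5) is Lipschitz in the projector with an $O_p(1)$ constant, and $\hat{\mathcal A}(\hat L)=\hat{\mathcal A}(L)+O_p(n^{-1/2})$.

For the true span,
$$y_i=\langle P\mathcal X_i,P\mathcal A(t_i)\rangle+\epsilon_i',\qquad\epsilon_i'=\epsilon_i+\tau\langle(\mathbf I-P)\mathcal E_i,\mathcal A(t_i)\rangle .$$
Given $(P\mathcal X_i,t_i)$, the error $\epsilon_i'$ is centered with bounded variance. Its contribution to (5) is $O_p((nh)^{-1/2})$, and the Taylor remainder of $\mathcal A$ contributes $O_p(h^2)$. Hence $\hat{\mathcal A}(L)=P\mathcal A(t_0)+O_p(n^{-2/5})$. Since $a_r(t_0)=\langle\mathcal U_r,P\mathcal A(t_0)\rangle$, Step 1 completes the proof. ∎

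**Proof of Theorems 1(ii) and 4:** Take the arc (2) and its direction $\mathcal T$ for $\mathbf U^0$. Choose a unit tensor $\mathcal B\perp\mathcal U^0_1$ that is orthogonal to none of $\mathcal T,\mathcal U_2^0,\dots,\mathcal U_R^0$. Let $\theta_0$ have loadings $\mathbf U^0$, independent uniform $\pm1$ scores, and $\mathcal A(t)=t\mathcal B$. Then $a_1\equiv0$, and the other coefficients are nonconstant.

For small $\delta>0$, replace $\mathcal U_1^0$ by a point of the arc at distance $\delta$ from it. By density, a further perturbation of size at most $\delta^{\mu+1}$ gives an identifiable family $\mathbf U'$. Its span satisfies $\|P_{L'}-P_{L^0}\|\le C\delta^\mu$.

Let $\theta(\delta)$ have loadings $\mathbf U'$, the same $\mathcal A$, and scores $\mathbf x'$ defined by
$$\sum_rx_r'\,\mathcal U_r'=P_{L'}\sum_rx_r\,\mathcal U_r^0 .$$
The linear map $\mathbf x\mapsto\mathbf x'$ tends to the identity, so (C4) and (C5) hold for small $\delta$. Also,
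$$a_1'(t)=t\delta\{\langle\mathcal T,\mathcal B\rangle+o(1)\},\qquad a_r'(t)=a_r(t)+t\,O(\delta^2)\quad(r\ge2). \tag{6}$$

The law of $(y,t)$ given $\mathcal X$ is the same in both models. Given $\mathbf x$, the two laws of $\mathcal X$ are Gaussian with covariance $\tau^2\mathbf I$ and means $O(\delta^\mu)$ apart. The Kullback–Leibler divergence between the samples is therefore at most $Cn\delta^{2\mu}$. Taking $\theta_n=\theta(\delta_n)$ and applying Pinsker's inequality proves Theorem 4.

Next take $\delta=c_0n^{-1/(2\mu)}$ with $c_0$ small. Then $\theta(\delta)\in\Theta_n$, and the divergence is at most $1/8$. By (6), $\sum_r|a_r(t_0)|$ changes by at least $c\delta$, so $\operatorname{err}(a',a)\ge c\delta/R$. Le Cam's two-point inequality (Tsybakov, 2009) gives the lower bound $n^{-1/(2\mu)}$.

For the term $n^{-2/5}$, keep the loadings and scores of $\theta_0$. Compare $\mathcal A=0$ with $\mathcal A(t)=c_0h^2\psi((t-t_0)/h)\,\mathcal U_1^0$, where $\psi$ is a smooth compactly supported function with $\psi(0)=1$. The divergence is $O(c_0^2nh^5)=O(c_0^2)$, and the separation is $c_0h^2$. ∎

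### 5.2 Ranks at most four

**Proof of Theorem 2:** Case I proves the second assertion. For the first, say that tensors lie in format $2\times j$ if they lie in a tensor product of subspaces of dimensions $2,j,1,\dots,1$, in some order. We use three facts.

* (a) No $j+1$ members of an identifiable family lie in format $2\times j$. Otherwise their span meets $\mathbf v\circ\mathbb R^j$ nontrivially for every nonzero $\mathbf v\in\mathbb R^2$, by counting dimensions. In particular, two loadings differ in at least two modes.
* (b) Three dependent, pairwise nonproportional rank-one tensors differ in only one mode, where their factors span a plane. This holds because a sum of two rank-one tensors that differ in two modes has a flattening of rank two.
* (c) If $\mathbf u_d,\mathbf w_d$ are independent for each $d\le D'$, then $\sum_d\mathbf u_1\circ\cdots\circ\mathbf w_d\circ\cdots\circ\mathbf u_{D'}$ has rank $D'$ (Ballico and Bernardi, 2013).

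Suppose that $R\le4$ and $\mu>1$, so that $\mathcal T\in L$. Write $\mathcal U_1=\mathbf u_1\circ\cdots\circ\mathbf u_D$ and $\mathcal T=\sum_d\mathbf u_1\circ\cdots\circ\mathbf w_d\circ\cdots\circ\mathbf u_D$, with $\mathbf w_d\perp\mathbf u_d$. Then
$$\mathcal T+c_1\mathcal U_1=\sum_{r\in J}c_r\mathcal U_r,\qquad\emptyset\ne J\subset\{2,3,4\},\quad c_r\ne0\ \ (r\in J). \tag{7}$$

If $\mathbf w_d=0$, take the quotient of mode $d$ by $\mathbf u_d$. The left side of (7) vanishes. Suppose that a term on the right survives. The products of the other factors, for $r\in J$, are then dependent, and they are pairwise nonproportional by (a). Hence $|J|=3$, fact (b) applies, and the three factors in mode $d$ are proportional modulo $\mathbf u_d$. This puts three loadings in format $2\times2$, contrary to (a).

So all tensors in (7) share the factor $\mathbf u_d$. Discard all such modes. By (a), the number $D'$ of remaining modes is at least two.

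*The case $D'=2$.* Take the quotient in both modes. This gives a relation among at most three nonzero rank-one matrices. If two are proportional, those loadings and $\mathcal U_1$ lie in format $2\times2$. Otherwise (b) puts all four loadings in format $2\times3$. Both conclusions contradict (a).

*The case $D'\ge3$.* Absorbing $c_1\mathcal U_1$ into one summand of $\mathcal T$ and applying (c) gives $D'=|J|=3$. Every factor in mode $d$ lies in the span of $\mathbf u_d,\mathbf w_d$, since otherwise a projection onto that plane would remove a term from (7). We may thus work in $\mathbb R^{2\times2\times2}$. By (a), no three loadings share a factor, and no two share two factors.

Fix a mode $d$, and write each $\mathcal U_r$ as its factor in that mode times a matrix $\mathbf B_r$. If $\mathbf B_1,\dots,\mathbf B_4$ were a basis, the coefficient of $\mathbf B_1$ in every element of $L$ would be a multiple of $\mathbf u_d$. This fails for $\mathcal T$. So, for each pair of modes, a nonzero bilinear form vanishes on all four pairs of factors.

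Suppose that the form for modes 2 and 3 is singular, hence a product of linear forms. The loadings then split into a pair $I$ sharing mode 2 and a pair $I^c$ sharing mode 3. The form for modes 1 and 2 is singular too, since otherwise $I$ would share two factors. It gives a pair sharing mode 2, which must be $I$ or $I^c$, and the complementary pair shares mode 1. In either case $I^c$ shares two factors, a contradiction.

By symmetry, all three forms are nonsingular. After changes of basis, each loading is a multiple of some $\mathbf v\circ\mathbf v\circ\mathbf v$. Then $L$ is the four-dimensional space of symmetric tensors, which contains every such cube. This contradicts identifiability. ∎

### 5.3 Upper bound on the contact order

We show that the arc (2) can be followed, to half its order of contact, by a polynomial family with only $O(\sqrt R)$ nonlinear parameters. The first lemma uses the maximal-rank argument of Flanders (1962).

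**Lemma 1** *Let $V,W$ be finite-dimensional subspaces of a commutative real algebra, whose products span a space of dimension at most $R$. Let $w_1,\dots,w_l\in W$ be linearly independent, and let $kl>R$. There are $v_1,\dots,v_k\in V$ and a nonzero $w\in W$ such that*
$$wV\subset\operatorname{span}\{v_iw_j:i\le k,\ j\le l\}.$$

**Proof of Lemma 1:** For $v\in V^k$ and $C\in\mathbb R^{k\times l}$, put $T_vC=\sum_{i,j}C_{ij}v_iw_j$. Choose $v$ so that $T_v$ has maximal rank. Since $kl>R$, there is $C\ne0$ with $T_vC=0$.

For every $v'\in V^k$, we claim that $T_{v'}C$ lies in the image of $T_v$. Choose $C_1,\dots,C_q$ whose images under $T_v$ form a basis of that image. If the claim failed, the vectors $T_{v+\varepsilon v'}C_j$ and $T_{v+\varepsilon v'}C/\varepsilon=T_{v'}C$ would be independent for small $\varepsilon\ne0$. This contradicts maximality.

Take a nonzero row $i$ of $C$ and set $w=\sum_jC_{ij}w_j$. Letting $v'$ vanish outside coordinate $i$ gives the result. ∎

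For the second lemma, the degree of a complex affine variety is the sum of the degrees of its irreducible components. We use that $\deg(X\cap Y)\le\deg X\deg Y$, and that the closure of a linear image of $X$ has degree at most $\deg X$ (Heintz, 1983). The embedding of $\mathbb C^a\times\mathbb C^b$ by all monomials of bidegree at most $(\kappa,1)$ has degree $\kappa^a\binom{a+b}{b}$, that of the Segre–Veronese variety.

**Lemma 2** *Let $F:\mathbb R^m\times\mathbb R^{m'}\to\mathbb R^2$ be a polynomial in $(\xi,\eta)$, of degree at most $\kappa$ in $\xi$ and at most two in $\eta$. Let $\Gamma$ be the closure of its image. Then $\partial\Gamma$ lies in the zero set of a nonzero polynomial of degree at most*
$$\Delta=(\kappa+2)^{2m+11}\binom{m+m'+6}{m'}.$$

**Proof of Lemma 2:** Add a dummy coordinate and put $\omega=(\xi_0,\xi,\eta)$. For an integer $j\ge1$, let $\Gamma_j$ be the image under $F$ of the sphere $\omega^\top\omega=j^2$. These compact sets increase to the image of $F$.

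Every $z\in\partial\Gamma_j$ is a critical value of $F$ on the sphere. It therefore extends to a solution of
$$\nu_1\nabla F_1+\nu_2\nabla F_2=\nu_0\omega,\qquad\omega^\top\omega=j^2,\qquad\nu_1^2+\nu_2^2=1,\qquad F=z.$$
Besides $\eta$, this system has $m+6$ unknowns. The $m'$ equations from the $\eta$-gradient have degree at most $\kappa+1$ in those unknowns and at most one in $\eta$. They define a linear section of the embedding above, so their solution set has degree at most $(\kappa+1)^{m+6}\binom{m+m'+6}{m'}$. The remaining $m+5$ equations have total degree at most $\kappa+2$. Hence the complex solution set has degree at most $\Delta$.

Its projection to $z$ consists of critical values on a smooth complex quadric, and so has dimension at most one by Sard's theorem. Some nonzero polynomial $\phi_j$ of degree at most $\Delta$ therefore vanishes on $\partial\Gamma_j$. Taking a real or imaginary part, we may assume that $\phi_j$ is real, with coefficient vector of norm one. Let $\phi\ne0$ be a subsequential limit.

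Any disc centered on $\partial\Gamma$ meets both the image of $F$ and the complement of $\Gamma$. It thus meets $\partial\Gamma_j$ for all large $j$. It follows that $\phi$ vanishes on $\partial\Gamma$. ∎

**Proof of Theorem 3(i):** We may assume $\mu>2$. Take the arc (2) and put $N=\mu e$, so that $N/2>e$.

*Step 1: normalization.* Invertible linear changes in the modes affect only constants. We may assume that $\mathcal U_1$ is the coordinate tensor at position $(1,\dots,1)$. Divide the arc by its entry at that position. It becomes
$$\mathcal U(s)=\mathbf u_1(s)\circ\cdots\circ\mathbf u_D(s),$$
where each analytic factor has first coordinate one. The orders in (2) are unchanged. By elimination among the other coordinates, we may assume that the nonzero coordinates of each factor vanish to distinct orders.

Let $V_d$ be the span of the coordinates of $\mathbf u_d$ that vanish to order at most $N/2$. Then $1\in V_d$, and every nonzero element of $V_d$ has order at most $N/2$.

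Since $\mathcal U(s)=P_L\mathcal U(s)+O(s^N)$, the entries of $\mathcal U(s)$ span a space of dimension at most $R$ modulo $s^N$. A product of coordinates from two different modes is such an entry. Thus Lemma 1 applies to $V=V_d$ and $W=V_{d'}$ for $d\neq d'$, in the algebra of power series modulo $s^N$. Dividing by $w$ shows that every $f\in V_d$ has the form
$$f=\sum_{i\le k,\,j\le l}c_{ij}(f)\,v_i\,\frac{w_j}{w}+O(s^{N/2}), \tag{8}$$
with real constants $c_{ij}(f)$.

*Step 2: parametrization.* Order the modes by increasing $\dim V_d$. Put $b=\lfloor\sqrt R\rfloor+1$ and $l=\min(b,\dim V_{D-1})$. We assign parameters as follows.

* If $d<D$ and $\dim V_d\le b$, include in $\xi$ the coordinates spanning $V_d$. There are at most $l$ of them.
* If $d<D$ and $\dim V_d>b$, then $l=b$. Use (8) with $d'=D$ and $k=b$, and include the $2l$ quantities $v_i$ and $w_j/w$ in $\xi$.
* For $d=D$, use (8) with $d'=D-1$ and $k=\lfloor R/l\rfloor+1$. Include the $w_j/w$ in $\xi$, and let $\eta=(v_1,\dots,v_k)$.

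Now regard $\xi\in\mathbb R^m$ and $\eta\in\mathbb R^{m'}$ as free variables, where $m\le2Dl$ and $m'\le R/l+1$. In each factor, set the first coordinate to one and the coordinates of order above $N/2$ to zero. Express the others through the parameters, dropping the remainder in (8).

The outer product $\mathcal M(\xi,\eta)$ always has rank one and leading entry one. It has degree at most $2D$ in $\xi$ and at most one in $\eta$. At the parameter values belonging to a small $s>0$,
$$\mathcal M=\mathcal U(s)+O(s^{N/2}). \tag{9}$$
These parameter values may be unbounded as $s\downarrow0$, which Lemma 2 permits.

*Step 3: the exponent.* Apply Lemma 2 with $\kappa=4D$ to
$$F=\big(\|\mathcal M-\mathcal U_1\|^2,\ \operatorname{dist}(\mathcal M,L)^2\big).$$
Let $\gamma(\delta)=\min\{z:(\delta,z)\in\Gamma\}$. By (2) and (9), $\gamma(\delta)\le C\delta^{\mu/2}$ for all small $\delta>0$. Also $\gamma(\delta)>0$. Otherwise compactness would give a rank-one tensor in $L$ with leading entry one at distance $\sqrt\delta$ from $\mathcal U_1$, which identifiability excludes for small $\delta$.

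The point $(\delta,\gamma(\delta))$ lies on $\partial\Gamma$, so it is a zero of the polynomial $\phi$ from Lemma 2. After removing powers of the second variable from $\phi$, we have $\phi(\cdot,0)\not\equiv0$. Hence
$$c\delta^\Delta\le|\phi(\delta,0)|=|\phi(\delta,0)-\phi(\delta,\gamma(\delta))|\le C\delta^{\mu/2},$$
and $\mu\le2\Delta$.

Finally, $\binom{A+B}{A}=\sum_j\binom Aj\binom Bj\le\sum_j(AB)^j/j!^2\le\exp(2\sqrt{AB})$. Since $l\le2\sqrt R$,
$$\log\Delta\le(4Dl+11)\log(4D+2)+2\sqrt{(2D+6)(R+l)}\le C_D\sqrt R .$$
For the bound in $p$, repeat Step 3 with all $D(p-1)$ nonleading coordinates as $\xi$ and with $m'=0$. ∎

### 5.4 Lower bound on the contact order

**Proof of Theorem 3(ii):** Put $q=k(k+1)/2$. The space $L_*$ of Case II has a basis consisting of $\mathbf E_{00}$ and $q$ matrices $\mathbf M_1,\dots,\mathbf M_q$ of rank at most three, namely
$$\mathbf E_{01}+\mathbf E_{10},\qquad\mathbf E_{jj}+\mathbf E_{0,j+1}+\mathbf E_{j+1,0}\ \ (1\le j<k),\qquad\mathbf E_{ij}+\mathbf E_{ji}\ \ (1\le i<j\le k).$$

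*Step 1: a rigid relation.* Index $\mathbb R^9$ by a $3\times3$ grid. For each of its six rows and columns, take the four vectors, up to overall sign, with entries $\pm1$ on that line and zero elsewhere. Call these $\mathbf z_1,\dots,\mathbf z_{24}$. Put $\chi_j=1$ for rows and $\chi_j=-1$ for columns.

The four matrices $\mathbf z_j\mathbf z_j^\top$ of a line form a basis of the symmetric matrices on that line with constant diagonal. Their sum is four times the identity on the line. Hence
$$\sum_j\chi_j\mathbf z_j\mathbf z_j^\top=0.$$
Up to scale this is the only relation. Off-diagonal entries force equal coefficients within each line, and diagonal entries then force opposite coefficients on rows and columns.

The span contains no other rank-one matrix. If $\mathbf z\mathbf z^\top$ belongs to it, any two cells in the support of $\mathbf z$ are collinear. The support thus lies in one line, say a row. The diagonal entry at cell $(a,b)$ has the form $\alpha_a+\beta_b$ and vanishes on another row. So $\beta_b$ is constant, and $\mathbf z$ is a multiple of some $\mathbf z_j$.

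*Step 2: an identifiable family.* The conditions $\sum_jh_j\mathbf z_j=\sum_jh_j\chi_j\mathbf z_j=0$ are 18 linear equations on $\mathbb R^{24}$. Choose three orthonormal solutions $(h_{lj})_j$, $l\le3$. Write $\mathbf M_i=\sum_{l\le3}\mathbf a_{il}\mathbf b_{il}^\top$. On $\mathbb R^{k+1}\oplus(\mathbb R^9)^q$, let $\mathbf z_j^{(i)}$ be $\mathbf z_j$ placed in the $i$-th copy of $\mathbb R^9$, and set
$$\mathbf W_{ij}=\Big(\sum_lh_{lj}\mathbf a_{il}+\mathbf z_j^{(i)}\Big)\Big(\sum_lh_{lj}\mathbf b_{il}+\chi_j\mathbf z_j^{(i)}\Big)^{\!\top}.$$
Then $\sum_j\mathbf W_{ij}=\mathbf M_i$. So the span $L$ of the $R=24q+1$ matrices $\mathbf E_{00},\mathbf W_{ij}$ contains $L_*$.

In a combination $\mathbf M=c_0\mathbf E_{00}+\sum c_{ij}\mathbf W_{ij}$, call $i$ *active* if $c_{ij}$ is not constant in $j$. By Step 1, this means that the $i$-th $9\times9$ diagonal block of $\mathbf M$ is nonzero. The submatrix on $(\mathbb R^9)^q$ is block diagonal, so at most $\operatorname{rank}\mathbf M$ indices are active. If none is active, $\mathbf M$ is the corresponding combination of $\mathbf E_{00},\mathbf M_1,\dots,\mathbf M_q$. In particular, the $R$ generators are independent.

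Now let $\mathbf M$ have rank one. If no index is active, it lies in $L_*$ and is a multiple of $\mathbf E_{00}$. If $i$ is active, Step 1 gives $\mathbf M-c\mathbf W_{ij}\in L_*$ for some $j$ and $c\ne0$. The rank-one matrices $\mathbf M$ and $c\mathbf W_{ij}$ then agree on a row and a column that cross at a nonzero entry, so they are equal. The family is identifiable.

*Step 3: reduction to side $p$.* We claim that, for almost all matrices $\mathbf A,\mathbf B$ with $p$ rows,
$$\operatorname{rank}(\mathbf A\mathbf M\mathbf B^\top)\ge\min(2,\operatorname{rank}\mathbf M)\quad\text{for all }\mathbf M\in L. \tag{10}$$
This is clear for the finitely many rank-one directions. Fix $r\ge2$ and put $r'=\min(r,p)$.

An element of $L$ of rank $r$ has at most $r$ active indices. Each contributes 24 coefficients and a matrix of rank at most 12. The remainder is a symmetric $(k+1)\times(k+1)$ matrix of rank at most $13r$. These elements therefore form a semialgebraic set of dimension at most
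$$\min\{24r+13r(k+1),\,R\}\le25r'(k+1).$$

For one such element, write $\mathbf M=\mathbf X\mathbf Y^\top$ with both factors of full column rank. The pair $(\mathbf{AX},\mathbf{BY})$ is a surjective linear function of $(\mathbf A,\mathbf B)$. The condition $\operatorname{rank}\mathbf{AX}=j+1$ has codimension $(p-1-j)(r-1-j)$. Given $\mathbf{AX}$, failure of (10) has further codimension $j(p-1)$. For $0\le j<r'$, the total is at least
$$(p-1)(r'-1)-j(r'-1-j)\ge\tfrac34(p-1)(r'-1)\ge\tfrac38(p-1)r'>25r'(k+1).$$
The case $\mathbf{AX}=0$ has the larger codimension $pr$. So the pairs $(\mathbf A,\mathbf B)$ that fail for some $\mathbf M$ form a set of less than full dimension. This proves (10).

Choose $\mathbf A,\mathbf B$ satisfying (10), with columns 0 and 1 of $\mathbf A$ independent. The images of the generators form an identifiable family of $p\times p$ matrices. By (4), the arc $\mathbf A\mathbf v(s)\mathbf v(s)^\top\mathbf B^\top$ stays within $O(s^{2^k})$ of their span, while its direction moves at first order in $s$. Hence $\mu\ge2^k$. ∎

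**Proof of Corollary 1:** By Theorem 1, the exponent at a family is $\min\{2/5,1/(2\mu)\}$. Theorem 3(i) gives the upper bound on $\log(1/\alpha^*)$.

For the lower bound, put $u=\min(p,\sqrt R)$. If $u\ge140$, use Theorem 3(ii) with $k=\lfloor u/70\rfloor-1\ge u/210$. That family has rank at most $\min\{R,(p-1)^2\}$. If $u<140$, Case I suffices. ∎

## References

E. Ballico and A. Bernardi. Tensor ranks on tangent developable of Segre varieties. *Linear and Multilinear Algebra*, 61, 2013.

E. Ballico, A. Bernardi, and P. Santarsiero. Terracini locus for three points on a Segre variety. *Asian Journal of Mathematics*, 27, 2023.

A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *Conference on Learning Theory*, 2014.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

P. Breiding and N. Vannieuwenhoven. The condition number of join decompositions. *SIAM Journal on Matrix Analysis and Applications*, 39, 2018.

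J. Chang, J. He, L. Yang, and Q. Yao. Modelling matrix time series via a tensor CP-decomposition. *Journal of the Royal Statistical Society Series B*, 85, 2023.

L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the American Mathematical Society*, 354, 2002.

D. Eisenbud, M. Green, and J. Harris. Higher Castelnuovo theory. *Astérisque*, 218, 1993.

D. Eisenbud, M. Green, K. Hulek, and S. Popescu. Restricting linear syzygies: algebra and geometry. *Compositio Mathematica*, 141, 2005.

H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Commentarii Mathematici Helvetici*, 74, 1999.

Y. Han, D. Yang, C.-H. Zhang, and R. Chen. CP factor model for dynamic tensors. *Journal of the Royal Statistical Society Series B*, 86, 2024.

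P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46, 2018.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

T. Jiang and N. D. Sidiropoulos. Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. *IEEE Transactions on Signal Processing*, 52, 2004.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38, 1999.

M. F. Miranda, H. Zhu, and J. G. Ibrahim. TPRM: Tensor partition regression models with applications in imaging biomarker detection. *The Annals of Applied Statistics*, 12, 2018.

E. Rubei. Resolutions of Segre embeddings of projective spaces of any dimension. *Journal of Pure and Applied Algebra*, 208, 2007.

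J. M. F. ten Berge. Partial uniqueness in CANDECOMP/PARAFAC. *Journal of Chemometrics*, 18, 2004.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

VCTR. *Varying Coefficient Tensor Regression*. Manuscript, with code at github.com/JasonHe95/VCTR.

H. Zhou, L. Li, and H. Zhu. Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association*, 108, 2013.
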